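# Clicks, Counts and Defaults

Claude

*Autonomous unpublished manuscript*

## Economies of Scope in Data with Nonlinear Outcomes

**Abstract**

This paper asks which laws of the value of data survive when a firm predicts a click, a count or a default rather than a Gaussian variable. The outcome depends on a linear index of independent Gaussian covariates, loss is quadratic, and observations and covariates grow in proportion. I obtain three results. (i) If the likelihood and the priors on the coefficients are log-concave, all covariates are complements at every sample size. This covers probit, logit and Tobit outcomes, and covariates of unequal importance. (ii) Log-concavity cannot simply be dropped: for any rate of misclassification, a sufficiently rare event has diminishing returns to covariates at some designs. (iii) With i.i.d. Gaussian coefficients and the same covariates used for training and prediction, probit and logit outcomes make covariates and observations complements however abundant the data, unlike the linear model. In that setting, rare probit events can also have increasing returns to observations.

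**JEL Classification:** C11, C25, D83, L40.

**Keywords:** Value of Data, Economies of Scope, Binary Outcomes, Log-concavity, Fisher Information.

## 1 Introduction

Many of the predictions that digital firms sell concern events. An ad exchange estimates whether a user will click, a lender whether a borrower will default, and a payment network whether a transaction is fraudulent. Arguments about data and market power are applied to all these markets, so it matters whether they depend on what is being predicted.

In *Opening the Black Box*, Rizzi studies a Bayesian firm that chooses observations and covariates in a linear Gaussian model, and reports three regularities. Covariates have increasing returns. Observations have diminishing returns. The two inputs are complements in small datasets and substitutes in large ones. Which of these are properties of prediction, and which are properties of the Gaussian outcome?

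I keep that model for a latent index, but let the firm see only an outcome generated by the index. I also allow coefficients to be non-Gaussian and to differ across groups of covariates. All results concern the proportional-growth limit, with independent Gaussian covariates and quadratic loss.

First, *economies of scope hold in every log-concave model*. If the likelihood and the priors are log-concave, each covariate raises the marginal value of every other. A new covariate removes noise from the problem of learning the other coefficients. Log-concavity makes the noise fall at an increasing rate, and makes each unit of noise removed worth more than the last.

Second, *this property has an exact boundary*. Measure value by the explained variance of the index, and take an outcome that is informative about the mean of the index. Covariates are complements at all regular designs of all environments with Gaussian coefficients if and only if the reciprocal of a Fisher information is concave. Economies of scope can fail for something as ordinary as a rare event recorded with error.

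Third, *the other two regularities are not general*. Take i.i.d. Gaussian coefficients and use the same covariates for training and prediction. For probit and logit outcomes, covariates and observations are then complements at every design. For rare probit events with enough covariates, the first observations have increasing returns.

**Roadmap.** Section 2 sets out the model and Section 3 derives the value of a design. Section 4 studies returns to covariates and observations. Section 5 draws implications for mergers and data costs, and Section 6 concludes. Appendix A contains the proofs.

**Related Literature.** The closest economic work is Rizzi's. Chen and Waggoner (2016) study complementarity among signals for a general information structure. Here the joint law of the outcome and the covariates is itself being learned, and the complementarity created by learning is the object of study. Schaefer and Sapi (2023) document complementarities in search data, and Theorem 3 gives a reason why these need not fade with scale when the outcome is a click.

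Barbier et al. (2019) derive the limiting Bayes error of generalized linear models with i.i.d. coefficients, including its phase transitions. Sáenz and Sur (2026) describe posterior marginals in such models. Theorem 1 is the fixed-point equation of Barbier et al., adapted to groups and omitted covariates. I prove it directly by the cavity method (Talagrand 2011). The contribution lies in the shape of its solution, described in Theorems 2 and 3 and Propositions 1–3.

Two arguments are borrowed. The inequalities in Lemma 1 extend to general likelihoods those used by Villani (2000) and Toscani (2015) for additive noise. The shape property in Step 2 of the proof of Theorem 3 is a reversed GHS inequality of the kind studied by Ellis and Newman (1978).

## 2 Model Setup

### 2.1 Data-Generating Process

Covariates come in finitely many groups. Group $j$ has $\zeta_jZ+o(Z)$ members, where $Z\to\infty$. Individual $i$ has the latent index

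$$z^i=\sum_k\beta_kx_k^i+u^i,\qquad x_k^i\sim\mathcal N(0,1/Z),\qquad u^i\sim\mathcal N(0,\underline\sigma^2),$$

with $\underline\sigma^2>0$. Coefficients in group $j$ have prior $\pi_j$, with mean zero, variance $\rho_j>0$ and finite moments of every order. All these variables are independent. I normalize $\sum_j\zeta_j\rho_j+\underline\sigma^2=1$, and call the groups, the priors and $\underline\sigma^2$ an *environment*.

The ***baseline environment*** has one group, with $\zeta=1$ and $\pi=\mathcal N(0,1-\underline\sigma^2)$. After rescaling, it is Rizzi's.

**Outcome.** The outcome $y^i\in\mathbb R$ is drawn from a known law given $z^i$, independently across individuals. I assume that $\mathbb E[y\mid z]$ is not almost everywhere constant and that $\limsup_Z\mathbb E[y^4]<\infty$.

**Definition 1.** The outcome is ***log-concave*** if, when $z\sim\mathcal N(0,1)$, the law of $z$ given almost every $y$ is either a point mass or has density $\varphi(z)\ell_y(z)$ with $\ell_y$ log-concave. Here $\varphi$ is the standard normal density.

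Examples are the linear outcome $y=z$, the ***probit*** $\mathbf 1\{z>c\}$, and the ***logit*** $\mathbf 1\{z+\varepsilon>c\}$ with logistic $\varepsilon$ of any scale. Ordered probit and logit, Tobit, and Poisson regression also qualify, subject to the moment condition.

### 2.2 Agent's Problem

The agent observes the outcome and the training covariates $\mathcal T$ for $N$ individuals. She observes the prediction covariates $\mathcal P\subseteq\mathcal T$ for a new individual, whose outcome she predicts under quadratic loss. The ***value of the design*** is the reduction in Bayes risk,

$$V_Z=\operatorname{Var}\big(\mathbb E[y\mid\text{training data},x_{\mathcal P}]\big).$$

For a binary outcome this is the improvement in the Brier score.

**Assumption 1 (Proportional growth).** *We have $N/Z\to n>0$. The numbers of training and prediction covariates in group $j$, divided by $Z$, converge to $t_j$ and $p_j$. The covered variance $\theta\equiv\sum_j\rho_jt_j$ is positive.*

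A design is ***balanced*** if $p=t$.

## 3 Prediction

Let $B$ be a standard Brownian motion with $B_1=z$. Observing $B_q$ reveals a share $q$ of the variance of the index. The outcome enters the model through two functions on $[0,1)$:

$$v(q)\equiv\operatorname{Var}\big(\mathbb E[y\mid B_q]\big),\qquad J(q)\equiv\mathbb E[U_q^2],\qquad U_q\equiv\frac{\mathbb E[z-B_q\mid y,B_q]}{1-q}.$$

The function $v$ converts knowledge of the index into accuracy. Mehler's formula gives $v(q)=\sum_{k\ge1}c_k^2q^k$, where the $c_k$ are the normalized Hermite coefficients of $\mathbb E[y\mid z]$. Hence $v$ is convex, with $v'>0$ on $(0,1)$.

The variable $U_q$ is the score of $y$ with respect to $B_q$, so $J$ is a Fisher information. It measures how much one outcome teaches an agent who already explains a share $q$.

The priors enter through the learning curves

$$I_j(s)\equiv\operatorname{Var}\big(\mathbb E[\beta\mid\sqrt s\,\beta+\xi]\big),\qquad\beta\sim\pi_j,\quad\xi\sim\mathcal N(0,1).$$

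Put $\psi_j(q)\equiv I_j(nJ(q))$ and consider the equation

$$q=\Psi(q)\equiv\sum_jt_j\psi_j(q),\qquad q\in[0,\theta].\tag{1}$$

**Theorem 1 (Value of a Design).** *Under Assumption 1, if (1) has exactly one solution $q$, then*

$$\lim_{Z\to\infty}V_Z=\bar V\equiv v\Big(\sum_jp_j\psi_j(q)\Big).$$

I call $q$ the ***explained share***. A balanced design is worth $v(q)$, so $q$ is its value in units of index variance. A design is ***regular*** if (1) has exactly one solution and $\Psi'(q)<1$ there.

In the baseline environment, let $\nu\equiv(1-\underline\sigma^2)n$. Equation (1) becomes

$$\theta=q+\frac{g(q)}{\nu},\qquad g(q)\equiv\frac q{J(q)}.\tag{2}$$

*Remark 1.* For $y=z$ we have $J(q)=1/(1-q)$ and $v(q)=q$. Then $q=\theta\,\mathcal I^{\rm hd}(\nu,\theta;1-\theta)$, where $\mathcal I^{\rm hd}$ is Rizzi's high-dimensional information. That paper has $(n,t)$ in place of $(\nu,\theta)$, because the factor $1-\underline\sigma^2$ is lost between Steps 2 and 3 of the proof of its Proposition 3. With the factor restored, there is no observation-poor regime in which training covariates reduce value.

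## 4 Design Choice

### 4.1 Training Information

Equation (1) says that each coefficient is learned as if it were observed in noise of variance $1/(nJ(q))$. The next two lemmas describe how this noise falls and what its fall is worth.

**Lemma 1 (Noise Reduction).** *For every outcome, $J'\ge J^2$. If the outcome is log-concave, then $J>0$, $J'\le J/(1-q)$, and $1/J$ is concave.*

For a linear outcome with Gaussian errors, $1/J$ falls one for one with $q$. The first inequality says that it falls at least this fast for any outcome. In this sense the Gaussian outcome has the weakest spillovers across covariates.

**Lemma 2 (Value of Noise Reduction).** *If $\pi_j$ has a log-concave density, then $r\mapsto I_j(1/r)$ is decreasing and convex, and $sI_j'(s)\le\rho_j-I_j(s)$.*

### 4.2 Returns to Covariates

**Theorem 2 (Economies of Scope).** *Suppose the outcome is log-concave and each $\pi_j$ has a log-concave density. Then every design is regular, and all second partial derivatives of $\bar V$ in $(t,p)$ are nonnegative. Along balanced designs,*

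$$\frac{\partial^2q}{\partial t_i\partial t_j}>0\quad\text{and}\quad\frac{\partial^2\bar V}{\partial t_i\partial t_j}>0\qquad\text{for all groups }i,j\text{ and all }n.$$

The theorem needs no lower bound on the sample size and no similarity between groups. The next result identifies the property of the outcome that drives it.

**Proposition 1 (Exact Condition).** *Fix an outcome with $J(0)>0$. The following are equivalent:*

1. *$1/J$ is concave on $(0,1)$.*
2. *In every environment with Gaussian coefficients, all second partial derivatives of $q$ in $t$ are nonnegative at every regular design.*

This equivalence concerns the explained share, and the convexity of $v$ could in principle hide a failure from $\bar V$. The following example shows that $\bar V$ itself can fail to be convex, even though $\Pr(y=1\mid z)$ is monotone.

**Proposition 2 (Misclassified Rare Events).** *In the baseline environment, let $y$ be $\mathbf 1\{z>c\}$ flipped with probability $\eta\in(0,1/2)$. For every sufficiently large $c$, there are a sample size $n$ and an interval of $t$ on which the balanced designs are regular and $\bar V$ is not convex in $t$.*

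Intuitively, a firm with few covariates cannot tell true positives from recording errors. Once it can, it learns very fast. Returns to covariates are concentrated in that transition and fall after it.

### 4.3 Returns to Observations

Now take the baseline environment and balanced designs. Define

$$h(q)\equiv\frac{q\,v'(q)}{J(q)}.$$

In a large sample, $\bar V=v(\theta)-h(\theta)/\nu+o(1/\nu)$. Thus $h$ measures the cost of having to estimate the model.

**Theorem 3 (Complements and Substitutes).** *Consider balanced designs in the baseline environment.*

1. *For a log-concave outcome, $\bar V_{nt}>0$ whenever $h'(q)\ge0$, and in particular whenever $q\le1/2$. If $h'(\theta)<0$, then $\bar V_{nt}<0$ for all large $n$.*
2. *For every probit or logit outcome, $qh'(q)\ge h(q)/4$ on $(0,1)$. Hence $\bar V_{nt}>0$ at every design.*

For the linear outcome, $h(q)=q(1-q)$, so the inputs become substitutes in large samples exactly when $\theta>1/2$. Covariates then remove residual variance faster than they add parameters.

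With a binary outcome, better covariates also make most individuals easy to classify. But estimation error is costly mainly for the individuals who remain in doubt, and their outcomes stay noisy. For probit and logit, the cost of estimation therefore never turns down.

*Remark 2.* Balance matters. With $p\in(0,t)$ held fixed, a covariate used only for training is a substitute for observations at large $n$, for every log-concave outcome.

**Proposition 3 (Increasing Returns to Observations).** *In the baseline environment, take a balanced design and the probit outcome $\mathbf 1\{z>c\}$. If $\theta c^2\ge2$, then $\bar V$ is strictly convex in $n$ near zero.*

For an event with frequency 1%, the condition holds once the covariates cover 37% of the variance of the index.

## 5 Applications

### 5.1 Data-driven Acquisitions

Suppose several firms hold disjoint sets of covariates on the same individuals. A coalition is worth the value of the balanced design that uses all its covariates.

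**Corollary 1 (Stable Pooling).** *Under the assumptions of Theorem 2, this cooperative game is convex. In particular, its Shapley value lies in the core.*

A set of covariates is thus worth more to a bidder who already holds more covariates of every group. The force behind Rizzi's natural monopsony operates in probit and logit markets as well. Proposition 2 shows that it need not operate for rare events with noisy labels, where a bidder in the middle of the transition may value a few more covariates more than a larger rival does.

### 5.2 Data Costs

**Corollary 2 (Monotone Designs).** *Take a probit or logit outcome in the baseline environment. Suppose the agent maximizes $\bar V(n,t)-\kappa n-C(t)$ over a compact rectangle of balanced designs, with $C$ continuous. Then the largest optimal $n$ and $t$ are both nonincreasing in $\kappa$.*

In the linear model, a data-rich firm may respond to costlier observations by collecting more covariates. In these binary models it contracts on both margins, whatever its size.

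## 6 Conclusion

Of the three regularities of the linear model, economies of scope is the one that extends to all log-concave models. Substitution between covariates and observations, and diminishing returns to observations, both depend on what is being predicted.

The analysis is asymptotic and assumes independent covariates and quadratic loss. It does not determine the value when (1) has several solutions. I also leave open which binary outcomes, beyond probit and logit, make $h$ increasing.

## References

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). "Optimal errors and phase transitions in high-dimensional generalized linear models." *PNAS* 116.12.

Brascamp, H. and E. Lieb (1976). "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems." *Journal of Functional Analysis* 22.4.

Chen, Y. and B. Waggoner (2016). "Informational substitutes." *FOCS*.

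El Alaoui, A. and A. Montanari (2022). "An information-theoretic view of stochastic localization." *IEEE Transactions on Information Theory* 68.11.

Ellis, R. and C. Newman (1978). "Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability." *Transactions of the AMS* 237.

Guo, D., Y. Wu, S. Shamai, and S. Verdú (2011). "Estimation in Gaussian noise: Properties of the minimum mean-square error." *IEEE Transactions on Information Theory* 57.4.

Rizzi, G. "Opening the Black Box: A Theory of the Value of Data." Working paper, Toulouse School of Economics.

Sáenz, M. and P. Sur (2026). "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out." arXiv:2601.00091.

Schaefer, M. and G. Sapi (2023). "Complementarities in learning from data: Insights from general search." *Information Economics and Policy* 65.

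Shapley, L. (1971). "Cores of convex games." *International Journal of Game Theory* 1.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

Topkis, D. (1978). "Minimizing a submodular function on a lattice." *Operations Research* 26.2.

Toscani, G. (2015). "A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI." *Physica A* 432.

Villani, C. (2000). "A short proof of the 'concavity of entropy power'." *IEEE Transactions on Information Theory* 46.4.

## A Proofs

### Proof of Theorem 1

Write $\beta$ and $x^i$ for the coefficients and covariates in $\mathcal T$, and let $\omega^i=x^i\cdot\beta$. Until Step 4, give the agent the side information

$$S=(\beta_{\mathcal T^c},\delta,\tilde\beta),\qquad\tilde\beta=\delta\beta+\sqrt\delta\,G_0,$$

where $\delta$ is uniform on $[0,Z^{-1/2}]$ and $G_0$ is a standard Gaussian vector. Given $S$, the residuals $z^i-\omega^i$ are i.i.d. $\mathcal N(0,w)$, where $w=\underline\sigma^2+|\beta_{\mathcal T^c}|^2/Z\to1-\theta$. Split each residual as $u_1^i+u_2^i$, with independent $\mathcal N(0,w/2)$ terms.

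Let $L(y\mid\omega)$ be the density of $y$ given $\omega$ and $w$, with respect to a dominating measure. Differentiating the Gaussian kernel gives

$$e^i\equiv\partial_\omega\log L(y^i\mid\omega^i)=\tfrac2w\,\mathbb E[u_1^i\mid y^i,\omega^i,w],\qquad\partial_\omega^2\log L=\frac{\operatorname{Var}(z\mid y,\omega,w)}{w^2}-\frac1w.$$

Both have moments of every order that are bounded uniformly in $\omega$ and $w\ge\underline\sigma^2$.

Let $D$ consist of the training data and $S$. Brackets $\langle\cdot\rangle$ denote posterior expectation given $D$, and a prime denotes a second, independent posterior draw. Put

$$\bar\beta=\langle\beta\rangle,\qquad Q=|\bar\beta|^2/Z,\qquad Q_{\mathcal P}=|\bar\beta_{\mathcal P}|^2/Z.$$

Since $|\beta|^2/Z\to\theta$ in $L^2$, we have $Q\le\theta+o_P(1)$. We may therefore treat $J$ as bounded and assume $1-Q-w/2>0$. Discarding events of vanishing probability is harmless, because the variables averaged below are uniformly integrable.

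I use three standard tools.

**(T1) Small posterior covariance.** At fixed $\delta$, the function $\mathbb E\operatorname{tr}\operatorname{Cov}(\beta\mid D)$ has $\delta$-derivative $-\mathbb E\|\operatorname{Cov}(\beta\mid D)\|_F^2$ (see El Alaoui and Montanari 2022). It is nonnegative and starts at $O(Z)$. Averaging over $\delta$ gives $\mathbb E\|\operatorname{Cov}(\beta\mid D)\|_F^2=O(Z^{3/2})$.

**(T2) Transfer.** Suppose two laws of $(W,X)$ are $o(1)$ apart in total variation, and $|X|$ has bounded fourth moments under both. Then the two versions of $\mathbb E[X\mid W]$ differ by $o_P(1)$. Indeed, if $|X|\le K$, their mean absolute difference is at most $4K$ times the distance. The general case follows by truncation.

**(T3) Stability.** Additional data with $O(1)$ mutual information about $\beta$, given $D$, change $\bar\beta$ by $o(\sqrt Z)$ in $L^2$. To see this, let $R$ be the density of the new posterior with respect to the old. The change is $\langle(\beta-\bar\beta)R\rangle$. The information bound and Markov's inequality give $\mathbb E\langle R\mathbf 1_{R>K}\rangle=O(1/\log K)$. By Cauchy–Schwarz, the part with $R>K$ has mean square $O(Z/\sqrt{\log K})$. The part with $R\le K$ has mean square at most $K\,\mathbb E\|\operatorname{Cov}(\beta\mid D)\|_{op}=o(Z)$. Let $Z\to\infty$ and then $K\to\infty$.

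**Step 1: Two new individuals.** For new individuals $i=1,2$, I claim that the law of $(D,(x^i,u_1^i,z^i)_{i=1,2})$ is within $o(1)$ in total variation of the law under which

$$z^i=x^i\cdot\bar\beta+u_1^i+\sqrt{1-Q-w/2}\;\xi^i,\tag{3}$$

with independent standard normal $\xi^i$.

By (T1), both $\beta\cdot\beta'/Z$ and $\beta\cdot\bar\beta/Z$ equal $Q+o_P(1)$. For bounded Lipschitz $\chi$, consider

$$\big\langle\chi(x^1\cdot\beta,\,x^2\cdot\beta)\big\rangle-\mathbb E_\xi\,\chi\Big(\big(x^i\cdot\bar\beta+\sqrt{(\theta-Q)_+}\,\xi^i\big)_{i=1,2}\Big).$$

Square this difference and integrate over $x^1,x^2$. Each of the three resulting terms averages $\chi\otimes\chi$ under a centered Gaussian law. In each, the coordinates of different individuals are independent, and the two coordinates of one individual have variance $\theta+o_P(1)$ and covariance $Q+o_P(1)$. The difference therefore vanishes in $L^2$.

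Take $\chi$ to be a product of two shifted $\mathcal N(0,w/2)$ densities. This shows that, at each point, the conditional density of $(z^i-u_1^i)_{i=1,2}$ is within $o_P(1)$ of the density under (3). Scheffé's argument proves the claim.

**Step 2: The scores.** Let $a=(e^i)_{i\le N}/\sqrt Z$. I claim that

$$\mathbb E\big\langle(a\cdot a'-nJ(Q))^2\big\rangle\to0.\tag{4}$$

By exchangeability of individuals, the left side equals

$$n^2\,\mathbb E\big[\langle e^1e^2\rangle^2-2J(Q)\langle e^1\rangle^2+J(Q)^2\big]+o(1).$$

Regard individuals 1 and 2 as added to the other $N-2$, whose data give the share $Q^\circ$. They carry $O(1)$ information, so $Q-Q^\circ\to0$ by (T3). Moreover,

$$\langle e^i\rangle=\tfrac2w\,\mathbb E[u_1^i\mid D],\qquad\langle e^1e^2\rangle=\tfrac4{w^2}\,\mathbb E[u_1^1u_1^2\mid D].$$

Under (3), these equal $U^i$ and $U^1U^2$, where $U^1,U^2$ are independent copies of $U_{Q^\circ}$ given the smaller dataset. Since $\mathbb E[U_q^2]=J(q)$, (T2) gives (4).

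**Step 3: One new covariate.** Fix $k\in\mathcal T$ in group $j$, and write $b=\beta_k$ and $G=\sqrt Z(x_k^i)_{i\le N}$. The signal $\tilde\beta_k$ is within $o(1)$ in total variation of pure noise, so we may ignore it.

Define the *reduced model* by generating the outcomes without the term $\beta_kx_k^i$, with the same $w$. Let $D^\circ$ be its data, excluding column $k$. Until the last paragraph of this step, $\omega^i$, $e^i$, $a$ and $\langle\cdot\rangle$ refer to that model, to which (4) applies.

Compare the true model with the model in which $D^\circ$ follows the reduced model and $G=ba+G'$, where $G'$ is independent and standard Gaussian. Given $\beta$ and $w$, both are products over individuals. Relative to the reduced model with $G$ independent, their factors are

$$\frac{L(y^i\mid\omega^i+bG_i/\sqrt Z)}{L(y^i\mid\omega^i)}\qquad\text{and}\qquad\exp\Big(\frac{be^iG_i}{\sqrt Z}-\frac{b^2(e^i)^2}{2Z}\Big).$$

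By the moment bounds above, $\partial_\omega^2\sqrt L$ is uniformly bounded in $L^2$. Taylor's formula then shows that the square root of each factor is $1+be^iG_i/(2\sqrt Z)$, up to a remainder of $L^2$ norm $O(b^2/Z)$. The squared Hellinger distance between the two products is thus $O(b^4/Z)$, and we may work in the second model.

There, given $(D^\circ,b)$, the vector $G$ has density $\langle\exp(bG\cdot a-b^2|a|^2/2)\rangle$ relative to the standard Gaussian law. Compare it with $\exp(bG\cdot\bar a-b^2|\bar a|^2/2)$, where $\bar a=\langle a\rangle$. For a large fixed $K$, Chebyshev's inequality shows that $|a|\le K$ has posterior probability $1-o_P(1)$. Restrict the first density to that event. The squared $L^2$ distance between the two is then

$$\big\langle\mathbf 1_{|a|,|a'|\le K}\,e^{b^2a\cdot a'}\big\rangle-2\big\langle\mathbf 1_{|a|\le K}\,e^{b^2a\cdot\bar a}\big\rangle+e^{b^2|\bar a|^2}.$$

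This is $o_P(1)$, because (4) implies that $a\cdot a'$, $a\cdot\bar a$ and $|\bar a|^2$ all equal $nJ(Q^\circ)+o_P(1)$. Here $Q^\circ$ is the share in the reduced model. So, up to $o(1)$ in total variation, the law of $(D^\circ,b,G)$ is that of the scalar experiment $G=b\bar a+G'$. In that experiment the posterior mean of $b$ has conditional second moment $I_j(|\bar a|^2)$.

In the second model, the column $G$ carries at most $\mathbb E[b^2|a|^2]/2=O(1)$ information about the other coefficients. By (T3) and (T2), adding it changes $(Q,Q_{\mathcal P})$ by $o_P(1)$. Therefore, in the true model and for every bounded continuous $\chi$,

$$\mathbb E\big[\chi(Q,Q_{\mathcal P})\,\bar\beta_k^2\big]=\mathbb E\big[\chi(Q,Q_{\mathcal P})\,\psi_j(Q)\big]+o(1).$$

Sum over $k\in\mathcal T$ and over $k\in\mathcal P$, and divide by $Z$. The error is uniform in $k$, because there are finitely many classes of exchangeable columns. Every weak limit of $(Q,Q_{\mathcal P})$ thus satisfies $Q=\Psi(Q)$ and $Q_{\mathcal P}=\sum_jp_j\psi_j(Q)$ almost surely. By uniqueness, $Q_{\mathcal P}\to\sum_jp_j\psi_j(q)$ in probability.

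**Step 4: Removing the side information.** Under (3), the index of a new individual is $\mathcal N(x_{\mathcal P}\cdot\bar\beta_{\mathcal P},\,1-Q_{\mathcal P})$ given $(D,x_{\mathcal P})$. By (T2), the value with side information converges to $\bar V$. This holds along any sequence with $N/Z\to n$, and it gives $\limsup V_Z\le\bar V$.

For the converse, let $X$ be the training matrix and write $\mathsf I$ for mutual information. Then

$$\mathsf I(y^{1:N};S\mid X)\le\mathsf I(\beta;\tilde\beta\mid\delta)+\mathsf I(y^{1:N};\beta_{\mathcal T^c}\mid X,\beta)=O(\sqrt Z).$$

The first term is at most $Z^{-1/2}\mathbb E|\beta|^2/2$. The second is at most $N\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,w)\,\|\,\mathcal N(0,\mathbb Ew)\big)=O(N\operatorname{Var}w)=O(1)$.

By the chain rule, there is $N_1\in[N-Z^{3/4},N)$ such that $S$ carries $O(Z^{-1/4})$ information about the next outcome, given the first $N_1$ observations and the next $x_{\mathcal T}$. The same bound holds given only $x_{\mathcal P}$, since the remaining covariates are independent of $S$, the data and $x_{\mathcal P}$. By Pinsker's inequality and (T2), $S$ changes the value at $N_1$ by $o(1)$. Value is nondecreasing in the sample size, so $\liminf V_Z\ge\bar V$. ∎

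### Proof of Lemmas 1 and 2

Let $C$ and $M_3$ be the posterior variance and third central moment of a variable $X$ given $\sqrt s\,X+\xi$. Guo et al. (2011) show that, for $s>0$,

$$\frac d{ds}\mathbb EC=-\mathbb EC^2,\qquad\frac d{ds}\mathbb EC^2=\mathbb E[M_3^2-2C^3].\tag{5}$$

I also use the Brascamp–Lieb bound: a density proportional to $e^{-\lambda x^2/2}$ times a log-concave function has variance at most $1/\lambda$.

**Step 1: Priors.** We have $I_j=\rho_j-\mathbb EC$ and $I_j'=\mathbb EC^2>0$. Log-concavity gives $sC\le1$, so $sI_j'\le\mathbb EC=\rho_j-I_j$. With $r=1/s$,

$$\frac{d^2}{dr^2}I_j(1/r)=s^3(2I_j'+sI_j'')=s^3\,\mathbb E\big[2C^2(1-sC)+sM_3^2\big]\ge0.$$

This proves Lemma 2.

**Step 2: Outcomes.** Put $\lambda=1/(1-q)$, so that $d\lambda/dq=\lambda^2$. Given $z$, the variable $B_q$ is a Gaussian signal with $s=\lambda-1$. Apply (5) to the law of $z$ given $y$ and average over $y$. This is legitimate because the moments of $z$ bound the integrands in every $L^k$.

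Let $\Gamma=\lambda-\lambda^2C$, where now $C=\operatorname{Var}(z\mid y,B_q)$. The law of total variance gives $J=\lambda-\lambda^2\mathbb EC$. Differentiating twice with (5) gives

$$J=\mathbb E\Gamma,\qquad J'=\mathbb E\Gamma^2,\qquad J''=2\,\mathbb E\Gamma^3+\lambda^6\,\mathbb EM_3^2.$$

Jensen's inequality yields $J'\ge J^2$.

For a log-concave outcome, $0\le C\le1/\lambda$, so $0\le\Gamma\le\lambda$. Hence $J'\le\lambda J$. By Cauchy–Schwarz,

$$JJ''\ge2\,\mathbb E\Gamma\;\mathbb E\Gamma^3\ge2(\mathbb E\Gamma^2)^2=2J'^2,$$

which is the concavity of $1/J$ once we know that $J>0$.

If $J(0)=0$, the bound $J'\le\lambda J$ forces $J\equiv0$. Then $v'(q)=\mathbb E\big(\mathbb E[yU_q\mid B_q]\big)^2=0$, which is excluded. So $J\ge J(0)>0$. ∎

### Proof of Theorem 2

**Step 1: Regularity.** With $s=nJ(q)$, Lemmas 1 and 2 give

$$\Psi'(q)=\frac{J'}J\sum_jt_j\,sI_j'(s)\le\frac{\theta-\Psi(q)}{1-q}.$$

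At any solution of (1), therefore, $\Psi'\le(\theta-q)/(1-q)<1$. Since $\Psi(0)>0$ and $\Psi(\theta)<\theta$, there is exactly one solution.

**Step 2: Curvature.** The function $r(q)=1/(nJ(q))$ is decreasing and concave, and $I_j(1/r)$ is decreasing and convex in $r$. Their composition $\psi_j$ is convex, with $\psi_j'>0$. Let $\Delta=1-\Psi'(q)>0$. Implicit differentiation of (1) gives

$$\frac{\partial q}{\partial t_i}=\frac{\psi_i}\Delta,\qquad\frac{\partial^2q}{\partial t_i\partial t_j}=\frac{\psi_i'\psi_j+\psi_i\psi_j'}{\Delta^2}+\frac{\psi_i\psi_j\Psi''}{\Delta^3}.\tag{6}$$

Both expressions are positive. The functions $v$ and $\psi_j$ are increasing and convex, so the chain rule shows that $v(\sum_jp_j\psi_j(q))$ has nonnegative first and second partial derivatives in $(t,p)$. For balanced designs, $\bar V=v(q)$ and $v'>0$, so the inequality is strict. ∎

### Proof of Proposition 1

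With Gaussian coefficients, $\psi_j=\rho_j^2/(\rho_j+r)$, where $r=1/(nJ)$. If $1/J$ is concave, each $\psi_j$ is increasing and convex, and (6) gives statement 2.

Suppose instead that $(1/J)''(q_0)>0$. Take two groups, with

$$\rho_1=1,\qquad\zeta_1=\frac{1+q_0}2,\qquad\zeta_2\rho_2=\underline\sigma^2=\frac{1-q_0}4.$$

Set $t_2=0$ and $t_1=q_0(1+r(q_0))$, so that $\Psi=t_1/(1+r)$ and $q_0$ solves (1). For large $n$, we have $t_1<\zeta_1$ and $\Psi'=O(1/n)$ uniformly on $[0,\zeta_1]$, so the design is feasible and regular. Also,

$$\Psi''(q_0)=t_1\,\frac{2r'^2-r''(1+r)}{(1+r)^3}<0$$

for large $n$, because $r'^2$ is of order $n^{-2}$ and $r''$ is positive and of order $n^{-1}$.

Fix such an $n$. By (6), $\partial^2q/\partial t_2^2$ has the sign of $2\psi_2'/\psi_2+\Psi''/\Delta$. The first term equals $-2r'/(\rho_2+r)$, which vanishes as $\rho_2\to\infty$. The second is negative and does not depend on $\rho_2$. The derivative is therefore negative for large $\rho_2$, and remains so for small $t_2>0$. ∎

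### Proof of Proposition 2

**Step 1: The information.** Let $X=(B_q-c)/\sqrt{1-q}$ and $\mu(X)=\eta+(1-2\eta)\Phi(X)$. The function $W=1/(\mu(1-\mu))$ is bounded and has bounded derivatives. Completing the square gives

$$J(q)=\frac{(1-2\eta)^2}{1-q}\,\mathbb E[\varphi(X)^2W(X)]=(1-2\eta)^2\varphi(c)^2\,\frac{e^{c^2q/(1+q)}}{\sqrt{1-q^2}}\;\mathbb E\,W(\tilde X),$$

where $\tilde X\sim\mathcal N\big(-c\sqrt{1-q}/(1+q),\ q/(1+q)\big)$.

Put $q=x/c^2$ with $x\in[0,10]$, and let $c\to\infty$. Uniformly in $x$, $\mathbb E\,W(\tilde X)$ tends to $1/(\eta(1-\eta))$, and its $x$-derivative is $O(1/c)$. Hence

$$G_c(x)\equiv\frac{xJ(0)}{J(x/c^2)}\longrightarrow xe^{-x}\quad\text{in }C^1[0,10].$$

**Step 2: The slope.** With $\lambda=\nu J(0)$, equation (2) reads

$$c^2\theta=x+G_c(x)/\lambda.$$

Let $\lambda_c=-\min_{[0,10]}G_c'$, attained at $x_c$. Then $\lambda_c\to e^{-2}$ and $x_c\to2$. Fix $c$ large and take $\lambda>\lambda_c$. The right side has a positive derivative on $[0,10]$. Since $q\le\theta$, every design with $c^2\theta\le10$ is regular. This range is feasible for large $c$. It includes the designs whose solutions are $x_c$ and $5$, because $5+5e^{-3}<10$.

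On this range,

$$\frac{\partial\bar V}{\partial\theta}=\frac{v'(q)}{1+G_c'(x)/\lambda}.$$

As $\lambda\downarrow\lambda_c$, this slope diverges at $x_c$. It stays bounded at $x=5$, where the limiting denominator is close to $1-4e^{-3}>0$. For $\lambda$ near $\lambda_c$, the slope is thus smaller at the larger value of $\theta$. ∎

### Proof of Theorem 3

**Step 1: The criterion.** Let $A=1+g'(q)/\nu$. It equals $\theta\Delta/q$ and is therefore positive. Differentiating (2) gives

$$\bar V_\nu=\frac{h(q)}{\nu^2A},\qquad\bar V_{\nu\theta}=\frac1{\nu^2A^2}\Big(h'(q)-\frac{h(q)g''(q)}{\nu A}\Big).$$

By Lemma 1, $g''=2(1/J)'+q(1/J)''<0$. So $h'(q)\ge0$ implies $\bar V_{\nu\theta}>0$. As $\nu\to\infty$, we have $q\to\theta$ and $\nu^2\bar V_{\nu\theta}\to h'(\theta)$. Finally,

$$\frac{h'}h=\frac1q+\frac{v''}{v'}-\frac{J'}J\ge\frac1q-\frac1{1-q},$$

which is nonnegative for $q\le1/2$. This proves part 1.

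For Remark 2, put $\theta_p=(1-\underline\sigma^2)p$, so that $\bar V=v\big(\theta_p/(1+1/(\nu J(q)))\big)$. This is twice continuously differentiable in $(1/\nu,\theta)$ up to $1/\nu=0$. Hence $\nu^2\bar V_{\nu\theta}\to\theta_pv'(\theta_p)(1/J)'(\theta)<0$.

**Step 2: The shape of the link.** For probit and logit, $\Pr(y=1\mid B_q=\omega)=F(x)$, where $x=\omega-c$. Here $F$ is the distribution function of $\sqrt{1-q}\,\xi+\varepsilon$, with $\varepsilon=0$ for probit. Its density $f$ is even and log-concave. Define

$$b=f'/f,\qquad a=-b'\ge0,\qquad k=\frac f{F(1-F)}.$$

The functions $a$ and $k$ are even. I claim that, on $x\ge0$,

$$a\text{ is nonincreasing},\qquad0\le xk'\le k.\tag{7}$$

Take the logit first, with $\Pr(\varepsilon\le x)=1/(1+e^{-\gamma x})$. For $\alpha\in\{1,2\}$, let

$$S_\alpha(x,s)=\mathbb E\,\operatorname{sech}^\alpha\big(\gamma(x+\sqrt s\,\xi)/2\big),\qquad m=\partial_x\log S_\alpha,\qquad P=m_{xx}.$$

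The heat equation for $S_\alpha$ gives

$$P_s=\tfrac12P_{xx}+mP_x+3m_xP.$$

All of $m$, $m_x$ and $P$ are bounded, because each derivative of $\operatorname{sech}^\alpha$ is bounded by a multiple of $\operatorname{sech}^\alpha$. By symmetry $P(0,s)=0$. Also $P(x,0)\ge0$ for $x\ge0$, since $\tanh$ is concave there. The maximum principle gives $P\ge0$ on $x\ge0$. Thus $\partial_x^2\log S_\alpha$ is nondecreasing in $|x|$.

At $s=1-q$ we have $f\propto S_2$, so $a$ is nonincreasing on $x\ge0$. Writing the logistic function as $\tfrac12e^{\gamma x/2}\operatorname{sech}(\gamma x/2)$ and completing the square gives

$$\log\frac F{1-F}=\gamma x+\log S_1(x+\gamma s/2,\,s)-\log S_1(x-\gamma s/2,\,s).$$

The second derivative of the left side is $k'$. Since $|x+\gamma s/2|\ge|x-\gamma s/2|$ for $x\ge0$, it follows that $k'\ge0$ there. For the probit, $a$ is constant, and $k$ is nondecreasing on $x\ge0$ because it is the pointwise limit of the logit case as $\gamma\to\infty$.

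It remains to bound $xk'$. Let $H=f/(1-F)$, which is nondecreasing by log-concavity. Since $k(x)=H(x)+H(-x)$, we have $k'\le H'$ and $H\le k$. Write $1-F(x)=\int_0^\infty f(x+r)\,dr$, and let $\mathbb E_x$ average over $r\ge0$ with weights proportional to $f(x+r)$. For $x\ge0$,

$$H'=\mathbb E_x\,a(x+r)-\operatorname{Var}_x b(x+r)\le a(x),\qquad H=-\mathbb E_x\,b(x+r)\ge\int_0^xa\ge xa(x).$$

Hence $xk'\le xa\le k$, which proves (7).

**Step 3: An identity.** Let $W$ be either $1$ or $u\mapsto1/(u(1-u))$. Put $A_W(q)=\mathbb E[f^2W(F)]$, where $\omega\sim\mathcal N(0,q)$. The two choices give $v'$ and $J$.

Along the Brownian motion, $F$ and $f$ are martingales. Itô's formula gives

$$A_W'=\mathbb E\big[f'^2W+2f^2f'W'+\tfrac12f^4W''\big].$$

Apply Gaussian integration by parts, $\mathbb E[\chi']=\mathbb E[\omega\chi]/q$, to $\chi=f^3W'(F)$ and to $\chi=ff'W(F)$. All integrands grow at most polynomially. The result is

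$$2A_W'=\mathbb E\Big[f^2W(F)\Big(a+\frac\omega q\,\partial_x\log\big(fW(F)\big)\Big)\Big].$$

Let $\mathbb E_1$ and $\mathbb E_2$ denote the law of $\omega$ reweighted by $f^2$ and by $fk$. The identity becomes

$$\frac{2v''}{v'}=\mathbb E_1a+\frac{\mathbb E_1[\omega b]}q,\qquad\frac{2J'}J=\mathbb E_2a+\frac{\mathbb E_2[\omega k'/k]}q.$$

**Step 4: Three bounds.** First, the density of the first law with respect to the second is proportional to $F(1-F)$. This function and $a$ are both nonincreasing in $|x|$, so Chebyshev's association inequality gives $\mathbb E_1a\ge\mathbb E_2a$.

Second, the first law has log-derivative $2b-\omega/q$. Integration by parts gives

$$\mathbb E_1[\omega b]=\tfrac12\big(\mathbb E_1[\omega^2]/q-1\big)\ge-\tfrac12.$$

Third, under the second law, $x$ has a density equal to an even function times $e^{-cx/q}$. The function $k'/k$ is odd, and nonnegative for $x>0$, so $c\,\mathbb E_2[k'/k]\le0$. Since $\omega=x+c$, (7) gives $\mathbb E_2[\omega k'/k]\le1$.

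Combining the three bounds,

$$\frac{2h'}h=\frac2q+\frac{2v''}{v'}-\frac{2J'}J\ge\frac{2-\frac12-1}q=\frac1{2q}.$$

This proves part 2. ∎

### Proof of Proposition 3

For the probit, $J$ is smooth on $[0,1)$, and

$$v'(q)=\varphi(c)^2\,\frac{e^{c^2q/(1+q)}}{\sqrt{1-q^2}}.$$

So $v'(0)=\varphi(c)^2$ and $v''(0)=c^2\varphi(c)^2$. Write $J_0=J(0)$. Equation (1) reads $q=\theta\nu J(q)/(1+\nu J(q))$, whose solution is smooth at $\nu=0$ and satisfies

$$q=\theta J_0\nu+\theta J_0\big(\theta J'(0)-J_0\big)\nu^2+O(\nu^3).$$

Using $J'(0)\ge J_0^2$,

$$\tfrac12\bar V_{\nu\nu}\big|_{\nu=0}\ge\varphi(c)^2\,\theta J_0^2\Big(\theta J_0-1+\frac{\theta c^2}2\Big).$$

This is positive when $\theta c^2\ge2$. ∎

### Proof of Corollaries 1 and 2

By Theorem 2 and continuity at $t=0$, the increment $\bar V(t+t')-\bar V(t)$ is nondecreasing in $t$ for every $t'\ge0$. The coalition value is therefore supermodular, and the Shapley value of such a game lies in its core (Shapley 1971).

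By Theorem 3, the objective in Corollary 2 is continuous and supermodular in $(n,t)$, and it has increasing differences in $(n,t)$ and $-\kappa$. Its largest maximizer is therefore nondecreasing in $-\kappa$ (Topkis 1978). ∎
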